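# FROM THE THEOREM OF SUPPORTS TO BLIND STFT PHASE RETRIEVAL WITH ROUGH WINDOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of both the signal and the window from the modulus of a short-time Fourier transform (STFT). We consider pairs $(f,g)$ of square-integrable functions on $\mathbb R^d$ in which $f\ne0$ has compact support and $g\neq0$ almost everywhere. For $d\ge2$, we prove that the spectrogram determines such a pair within this class, up to scalars and a common time-frequency shift, whenever the convex hull of the support of $f$ is strictly convex or, more generally, non-arithmetic. Neither function is assumed to be smooth, band-limited or generic. For arbitrary supports, the only possible further ambiguity in the window is a quasi-periodic multiplier. We exclude it when certain lattice translates associated with the window are complete, and on the line for $H^1$ windows under a mild condition on the zeros. The main tool is a quantitative form of the Titchmarsh–Lions theorem of supports. It also gives uniqueness theorems for blind ptychography of extended objects under non-vanishing assumptions.

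**Keywords.** blind phase retrieval, ptychography, short-time Fourier transform, theorem of supports, completeness of translates

**AMS subject classifications.** 42A85, 42C30, 94A12, 94A20

## 1. Introduction

This article concerns the question of whether a spectrogram determines the window with which it was measured, in addition to the signal. We first recall the problem with a known window and then describe its blind counterpart.

### 1.1. Phase retrieval with a known window

Write $T_xg=g(\cdot-x)$, $M_\xi g(t)=e^{2\pi i\xi\cdot t}g(t)$ and $\mathcal Rg(t)=g(-t)$. The STFT of $f$ with window $g$ is

$$V_gf(x,\omega)=\int_{\mathbb R^d}f(t)\overline{g(t-x)}e^{-2\pi i\omega\cdot t}\,dt,$$

and $|V_gf|^2$ is the spectrogram. We use the notation

$$g_s=(T_sg)\,\overline g,\qquad \mathfrak T(g,\Lambda)=\{T_\lambda g:\lambda\in\Lambda\}.$$

Grohs, Liehr and Shafkulovska [7] showed that completeness of the systems $\mathfrak T(g_s,\Lambda)$ in $C(K)$ allows one to recover every $f\in L^2(K)$, up to a global phase, from samples of $|V_gf|$. They applied this to Gaussian, Hermite and band-limited windows. Recent work provides uniformly discrete uniqueness sets for all of $L^2(\mathbb R^d)$ [3] and treats windows whose ambiguity function vanishes on open sets [4]. In all of these results the window is known exactly.

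### 1.2. The blind problem

In ptychography, the main application, the two functions are the object and the illuminating probe. The probe is distorted by unknown aberrations, so the standard algorithms reconstruct both functions from the same data [10, 13]. This is the *blind* problem.

Its uniqueness theory is much less developed. Seifert, Stolz and Tasche [12] found non-trivial ambiguities and studied uniqueness when both power spectra are also measured; see also [2]. Bendory, Edidin and Eldar [1] proved uniqueness for generic pairs of finite vectors. Fannjiang and Chen [5] treated finite arrays with a random probe whose phase is approximately known.

Some ambiguity is unavoidable. We write $(f,g)\approx(h,\psi)$ if

$$h=c\,M_\xi T_vf,\qquad \psi=c'M_\xi T_vg$$

for some $v,\xi\in\mathbb R^d$ and $c,c'\in\mathbb C$ with $|cc'|=1$. Equivalent pairs have the same spectrogram.

### 1.3. Objectives of this paper

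We seek uniqueness up to $\approx$ when one function has compact support and the other is essentially arbitrary. There are three steps.

- We prove a quantitative theorem of supports, valid for arbitrary integrable functions at an exposed point of their compact supports.
- We deduce that the spectrogram determines $g_s$, up to a scalar and a translation, when $s$ is an extremal difference of two points of $\operatorname{supp}f$.
- We derive blind uniqueness from the shape of the support, from completeness of translates, or, on the line, from one derivative of the window.

### 1.4. Main results

#### 1.4.1. Rough windows

For a compactly supported $f\neq0$ in $L^2(\mathbb R^d)$, let $K_f$ be the convex hull of its essential support. It is a convex body, that is, a compact convex set with non-empty interior. A point of a convex body is *exposed* if it is the unique maximizer of some linear functional on that body.

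**Definition 1.1.** A pair $(f,g)\in L^2(\mathbb R^d)\times L^2(\mathbb R^d)$ is *admissible* if $f\ne0$ has compact support and $g\ne0$ almost everywhere. A convex body $K$ is *arithmetic* if there is $k\in\mathbb R^d\setminus\{0\}$ such that $k\cdot s\in\mathbb Z$ for every exposed point $s$ of $K-K$.

For $d\geq2$, balls and all other strictly convex bodies are non-arithmetic. So are regular $n$-gons with $n\notin\{3,4,6\}$; see Section 2.2. Intervals, triangles and boxes are arithmetic.

**Theorem 1.2.** *Let $d\ge2$, and let $(f,g)$ and $(h,\psi)$ be admissible pairs with $|V_gf|=|V_\psi h|$. If $K_f$ is not arithmetic, then $(f,g)\approx(h,\psi)$.*

The support of $h$ is not prescribed, and nothing is assumed about the behavior of $f$ or $h$ near the boundary of its support. We know of no earlier uniqueness theorem for the blind problem at this level of regularity.

Neither condition in the definition of admissibility can simply be dropped. The pair $(\mathcal Rg,\mathcal Rf)$ always has the same spectrogram as $(f,g)$. Two Gaussians of different widths therefore give a counterexample without compact support. Indicator functions of two balls of different radii give one with vanishing windows.

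#### 1.4.2. Ptychography with extended objects

Since $|V_gf(z)|=|V_fg(-z)|$, either function may play the role of the probe. We may also take Fourier transforms of both. This covers a probe formed by a lens with a circular aperture, such as an Airy probe with arbitrary unknown aberrations. Let $PW^p_S$ denote the space of $L^p$ functions with spectrum in $S$.

**Corollary 1.3.** *Let $d\geq2$, let $S\subseteq\mathbb R^d$ be compact, and let $\Gamma$ be a uniqueness set for $PW^1_{S-S}$, for instance a sufficiently fine lattice. Let $g,\psi\in PW^2_S\setminus\{0\}$, with $K_{\hat g}$ not arithmetic. Let $f,h\in L^2(\mathbb R^d)$ satisfy $\hat f\ne0$ and $\hat h\neq0$ almost everywhere. If $|V_gf|=|V_\psi h|$ on $\Gamma\times\mathbb R^d$, then $(f,g)\approx(h,\psi)$.*

The objects $f,h$ need not have compact support. By Wiener's theorem, the condition on each of them says that its translates are complete in $L^2(\mathbb R^d)$.

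For a probe confined to a pinhole of known shape, the object need not even decay. Call $g\in L^2_{\rm loc}(\mathbb R^d)$ *tempered* if $\|g\|_{L^2(B_R(0))}$ grows at most polynomially in $R$. Call $u\in L^1_{\rm loc}(\mathbb R^d)$ *mean-periodic* if $u*\mu=0$ for some compactly supported measure $\mu\neq0$. In the next statement $f,h$ are the probes.

**Theorem 1.4.** *Let $d\ge2$, and let $f,h\in L^2(\mathbb R^d)\setminus\{0\}$ have compact support, with $K_f=K_h=K$. Let $g,\psi$ be tempered, non-zero almost everywhere in an open set $\Omega$, and zero almost everywhere outside $\Omega$. Assume one of the following:*

i) *$\Omega=\mathbb R^d$ and $K$ is not arithmetic;*

ii) *$K$ is a ball, $\Omega$ is connected, and $\operatorname{diam}\Omega>2\operatorname{diam}K$.*

*If $|V_gf|=|V_\psi h|$, then $\psi=cM_\xi g$ for some $c\neq0$ and $\xi\in\mathbb R^d$. If, in addition, $g_s$ is not mean-periodic for almost every $s\in K-K$, then $(f,g)\approx(h,\psi)$.*

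Some additional condition is needed to recover the probe, since for $g=1$ the data reduce to $|\hat f|$.

#### 1.4.3. Arbitrary supports

Without a shape condition, the window is determined up to a quasi-periodic multiplier.

**Theorem 1.5.** *Let $d\ge1$, and let $(f,g)$ and $(h,\psi)$ be admissible with $|V_gf|=|V_\psi h|$. Then $K_h=K_f+v$ for some $v\in\mathbb R^d$. Put $\rho=(T_{-v}\psi)/g$. For every exposed point $s$ of $K_f-K_f$, the function $\rho_s$ is almost everywhere equal to a non-zero constant, and $T_{2s}\rho$ is a unimodular multiple of $\rho$.*

Periodic multipliers are familiar from coarse raster scans [5, 13], where the periods come from the scan. Here they come from the support. Theorem 1.5 thus reduces the blind problem to a known-window problem on a lattice, which is the setting of [7].

**Theorem 1.6.** *Let $g\in C(\mathbb R^d)\cap L^2(\mathbb R^d)$ be non-zero almost everywhere. Suppose that $\mathfrak T(g_s,\Lambda)$ is complete in $C(K)$ for every $s\in\mathbb R^d$, every lattice $\Lambda$ and every compact set $K$. If $(f,g)$ and $(h,\psi)$ are admissible and $|V_gf|=|V_\psi h|$, then $(f,g)\approx(h,\psi)$.*

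*The hypotheses on $g$ hold on a residual subset of $C_0(\mathbb R^d)\cap L^2(\mathbb R^d)$.*

Explicit examples are real Gaussians [7, Theorem 1.10] and univariate Hermite functions [9]. On the line, one derivative can replace completeness.

**Theorem 1.7.** *Let $d=1$, and let $(f,g)$ and $(h,\psi)$ be admissible with $g,\psi\in H^1(\mathbb R)$. Let $L$ be the length of $K_f$, and suppose that the zero set of $g_L$ contains no coset of $2L\mathbb Z$. If $|V_gf|=|V_\psi h|$, then $(f,g)\approx(h,\psi)$.*

The condition on the zeros holds if $g$ has no zero in some closed interval of length $3L$. In particular, it holds for every $f$ if $g$ has finitely many zeros.

We do not know whether non-trivial ambiguities occur for admissible pairs in the remaining case, where $K_f$ is arithmetic and neither Theorem 1.6 nor Theorem 1.7 applies. We make no claims about stability.

### 1.5. Outline

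Section 2 collects elementary facts. Section 3 contains the quantitative theorem of supports and the identity on which all our results rest. Theorems 1.2, 1.4, 1.5 and Corollary 1.3 are proved in Section 4, Theorem 1.6 in Section 5, and Theorem 1.7 in Section 6. The appendix proves a lemma on entire functions of one variable.

## 2. Preliminaries and basic definitions

### 2.1. The STFT with tempered windows

We use $\hat f(\omega)=\mathcal Ff(\omega)=\int f(t)e^{-2\pi i\omega\cdot t}dt$ and write $\mathbb T$ for the unit circle.

Let $f,h\in L^2(\mathbb R^d)$ have compact support, and let $g,\psi$ be tempered. By Tonelli's theorem, $x\mapsto\|f\overline{T_xg}\|_2^2$ is integrable against every Schwartz function. In particular, $f\overline{T_xg}\in L^2$ for almost every $x$. For such $x$, the Fourier transform of $|V_gf(x,\cdot)|^2$ is the autocorrelation of $f\overline{T_xg}$. Hence $|V_gf|=|V_\psi h|$ implies that, for almost every $x$ and all $s$,

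$$\int f_s(t)\overline{g_s(t-x)}\,dt=\int h_s(t)\overline{\psi_s(t-x)}\,dt.\tag{1}$$

**Lemma 2.1.** *Suppose that $f,h$ are supported in a compact set $K$, that $|V_gf|=|V_\psi h|$, and that $\psi=cM_\xi g$ with $c\ne0$. If $g_s$ is not mean-periodic for almost every $s\in K-K$, then $(f,g)\approx(h,\psi)$. This condition holds if $g\in L^2$ is non-zero almost everywhere.*

*Proof.* After replacing $(h,\psi)$ by an equivalent pair, we have $\psi=g$. Then (1) gives $f_s=h_s$ for almost every $s\in K-K$, and both functions vanish for $s\notin K-K$. Thus $f(t)\overline{f(t')}=h(t)\overline{h(t')}$ almost everywhere, so $h\in\mathbb Tf$.

If $g\in L^2$ is non-zero almost everywhere, then $g_s\in L^1\setminus\{0\}$. An identity $g_s*\mu=0$ then forces the entire function $\hat\mu$ to vanish on an open subset of $\mathbb R^d$, so $\mu=0$. ∎

### 2.2. Convex bodies and supports

The Titchmarsh–Lions theorem of supports [8, Theorem 4.3.3] states that compactly supported distributions satisfy

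$$\operatorname{conv\,supp}(\mu_1*\mu_2)=\operatorname{conv\,supp}\mu_1+\operatorname{conv\,supp}\mu_2.\tag{2}$$

Almost every direction exposes a point of a given convex body, and the body is the closed convex hull of its exposed points [11]. In particular, the exposed points of $K-K$ span $\mathbb R^d$. If $\theta$ exposes $s_0\in K_f-K_f$, then $t\mapsto\theta\cdot t$ has a unique minimizer $a$ and a unique maximizer $b$ on $K_f$. Both lie in $\operatorname{supp}f$, and $s_0=b-a$.

A closed subgroup of $\mathbb R^d$ is proper exactly when some non-trivial character equals $1$ on it. Therefore $K$ is non-arithmetic if and only if the exposed points of $K-K$ generate a dense subgroup.

If $K$ is strictly convex and $d\ge2$, the exposed points of $K-K$ form its whole boundary. This boundary is connected and lies in no hyperplane, so $K$ is non-arithmetic. For a regular $n$-gon, the closed subgroup in question is invariant under rotation by $2\pi/n$. If $n\notin\{3,4,6\}$, it cannot be a lattice. It then contains a line, and hence the plane.

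### 2.3. Quasi-periods

For a measurable $\rho:\mathbb R^d\to\mathbb C\setminus\{0\}$, put

$$\Pi(\rho)=\{\gamma\in\mathbb R^d:\ T_\gamma\rho=c\rho\text{ almost everywhere, for some }c\in\mathbb T\}.$$

**Lemma 2.2.** *The set $\Pi(\rho)$ is a closed subgroup. If $\Pi(\rho)=\mathbb R^d$, then $\rho(y)=ce^{2\pi i\xi\cdot y}$ almost everywhere, for some $c\neq0$ and $\xi\in\mathbb R^d$.*

*Proof.* Replacing $\rho$ by $\rho/(1+|\rho|)$, we may assume that $\rho$ is bounded. Translation is continuous in $L^1_{\rm loc}$. Hence the group $\Pi(\rho)$ is closed, and the factor $c=c(\gamma)$ is a continuous character of it. If $\Pi(\rho)=\mathbb R^d$, write $c(\gamma)=e^{-2\pi i\xi\cdot\gamma}$. Then $M_{-\xi}\rho$ is translation invariant, hence constant. ∎

## 3. Abstract theory

For a finite array, an extreme entry of the autocorrelation is the product of two extreme entries of the array. This is a classical tool in discrete phase retrieval [1, 6]. Its continuous analogue would be to let $s$ tend to an exposed point in (1), in the hope that a multiple of $f_s$ tends to a point mass. For general $f\in L^2$ there is no evident reason for this, because $|\int f_s|$ may be far smaller than $\int|f_s|$. We take a Laplace transform in $s$ instead, and estimate it uniformly on carefully chosen vertical planes.

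### 3.1. A quantitative theorem of supports

Fix a unit vector $\theta\in\mathbb R^d$. Let $\mu_1,\dots,\mu_4\in L^1(\mathbb R^d)$ have compact support and satisfy

$$\|\mu_j\|_1\le1,\qquad0\in\operatorname{supp}\mu_j,\qquad\theta\cdot t>0\ \text{ for }t\in\operatorname{supp}\mu_j\setminus\{0\}.\tag{3}$$

Define entire functions on $\mathbb C^d$ by

$$F_j(\zeta)=\int\mu_j(t)e^{-\zeta\cdot t}dt,\qquad P=F_1F_2,\qquad Q=F_3F_4.$$

For $\tau\in\mathbb R^d$ write $\|F\|_\tau=\sup_{\operatorname{Re}\zeta=\tau}|F(\zeta)|$. The functions

$$\phi_P(\tau)=\log\|P\|_\tau,\qquad\phi_Q(\tau)=\log\|Q\|_\tau$$

are finite, and they are convex by the three lines theorem.

Put $C_*=e^{82}$. We call $\tau$ *$\varepsilon$-good* if

$$|F_1(\zeta+ze)F_2(\zeta+we)|\le C_*\|P\|_\tau,\qquad|F_3(\zeta+ze)F_4(\zeta+we)|\le C_*\|Q\|_\tau\tag{4}$$

whenever $\operatorname{Re}\zeta=\tau$, $e\in\mathbb C^d$ is a unit vector, and $z,w\in\mathbb C$ satisfy $|z|,|w|\le1/\varepsilon$. Thus the two factors can be moved independently over a long distance without a large increase in the supremum of their product. The one-variable mechanism behind this is the following.

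**Lemma 3.1.** *Let $r,\varepsilon>0$, $A\ge e^{-\varepsilon r}$ and $p\in\mathbb C$. Let $G_1,G_2$ be entire functions on $\mathbb C$ such that, for $|z|\le r$,*

$$|G_j(z)|\le e^{\varepsilon r},\qquad|G_1(z)G_2(z)|\le A\exp\big(\operatorname{Re}(pz)+\varepsilon|z|^2/r\big).$$

*Then $|G_1(z)G_2(w)|\le Ae^{82\varepsilon\ell}$ whenever $|z|,|w|\le\ell\le r/4$.*

*Proof.* See Section 7. ∎

**Proposition 3.2.** *Let $\tau^*\in\mathbb R^d$, $r>0$ and $\kappa\ge1$. Suppose that $\|F_j\|_\tau\le e^\kappa$ for all $j$ and all $|\tau-\tau^*|\le2r$, and that $\phi_P(\tau^*),\phi_Q(\tau^*)\ge-\kappa$. Then there is a $(6\kappa/r)$-good point $\tau$ with $|\tau-\tau^*|\le r$.*

*Proof.* Put $\varepsilon=6\kappa/r$ and $\phi=\phi_P+\phi_Q$. Let $\tau$ maximize

$$\phi(\cdot)-\varepsilon|\cdot-\tau^*|^2/r$$

over the closed ball of radius $2r$ about $\tau^*$. On this ball $\phi_P,\phi_Q\le2\kappa$, while $\phi(\tau^*)\ge-2\kappa$. It follows that $|\tau-\tau^*|\le r$ and $\phi(\tau)\geq-2\kappa$. In particular, $\phi_P(\tau)\ge-4\kappa\ge-\varepsilon r$.

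By maximality there is $p_0\in\mathbb R^d$ such that

$$\phi(\tau+v)\le\phi(\tau)+p_0\cdot v+\varepsilon|v|^2/r,\qquad|v|\le r.$$

Subtracting a supporting affine function of the convex function $\phi_Q$ at $\tau$, we obtain $p_1\in\mathbb R^d$ with

$$\phi_P(\tau+v)\le\phi_P(\tau)+p_1\cdot v+\varepsilon|v|^2/r,\qquad|v|\le r.$$

Hence Lemma 3.1 applies to $G_j(z)=F_j(\zeta+ze)$, with $A=\|P\|_\tau$, $p=p_1\cdot e$ and $\ell=1/\varepsilon\le r/6$. This gives the first inequality in (4). The second follows in the same way. ∎

**Lemma 3.3.** *As $R\to\infty$, we have $\phi_P(R\theta)=o(R)$ and $\phi_Q(R\theta)=o(R)$.*

*Proof.* By (3), $\phi_P(R\theta)\le0$. By (2), the minimum of $\theta\cdot t$ on the support of $\mu=\mu_1*\mu_2$ is zero. Given $\delta>0$, we can therefore choose $\chi\in C_c^\infty(\{\theta\cdot t<\delta\})$ with $\int\chi\mu=1$. Parseval's formula gives

$$1\le\|\mathcal F(\chi e^{R\theta\cdot t})\|_1\,\|P\|_{R\theta}\le C(1+R)^{d+1}e^{\delta R}\|P\|_{R\theta}.$$

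Since $\delta$ is arbitrary, the claim for $P$ follows. The same proof applies to $Q$. ∎

**Theorem 3.4.** *Under assumption (3), there is an $\varepsilon$-good point for every $\varepsilon>0$.*

*Proof.* Put $\delta=\varepsilon/6$. On the part of the supports where $|t|\ge\delta/2$, the function $\theta\cdot t$ has a positive lower bound. Hence, for sufficiently small $\lambda>0$,

$$-(\theta+v)\cdot t\le\delta\lambda\qquad\text{for }|v|\le2\lambda,\quad t\in\textstyle\bigcup_j\operatorname{supp}\mu_j.$$

Take $\tau^*=R\theta$, $r=\lambda R$ and $\kappa=\delta\lambda R$. The last inequality gives the upper bounds required in Proposition 3.2. For large $R$ we have $\kappa\ge1$, and Lemma 3.3 gives the lower bounds. Finally, $6\kappa/r=\varepsilon$. ∎

At an $\varepsilon$-good point, Cauchy's estimates and (4) yield

$$\|F_2\,\partial^\alpha F_1\|_\tau\le C_*\,\alpha!\,(\sqrt d\,\varepsilon)^{|\alpha|}\|P\|_\tau,\qquad\|\partial_kP\|_\tau\le C_*\varepsilon\|P\|_\tau.\tag{5}$$

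The same estimates hold for $F_3,F_4$ and $Q$.

### 3.2. The edge identity

**Theorem 3.5.** *Let $f,h\in L^2(\mathbb R^d)\setminus\{0\}$ have compact support, let $g,\psi$ be tempered, and let $|V_gf|=|V_\psi h|$. Suppose that $\theta\cdot t$ has unique minimizers $a,a'$ and unique maximizers $b,b'$ on $K_f,K_h$, respectively, and that $b-a=b'-a'=s_0$. Then $g_{s_0}(\cdot+b)$ and $\psi_{s_0}(\cdot+b')$ are linearly dependent.*

*Proof.* Put

$$\mu_1(t)=\overline{f(b-t)},\quad\mu_2(t)=f(a+t),\quad\mu_3(t)=\overline{h(b'-t)},\quad\mu_4(t)=h(a'+t).$$

After multiplying $f$ and $h$ by the same small constant, these functions satisfy (3).

**Step 1: Testing the autocorrelations.** Let $\chi$ be a function with $\hat\chi\in C_c^\infty(\mathbb R^d)$. Constants may depend on $\chi$. For every fixed $M$ there is $C$ such that

$$|\partial^\alpha\chi(y)|\le C^{1+|\alpha|}(1+|y|)^{-M}\qquad\text{for all }\alpha,y.\tag{6}$$

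Integrate (1) against $\chi(-x)$, with $s=s_0-\sigma$. Since $f_s(b-t)=\mu_1(t)\mu_2(\sigma-t)$, the left-hand side becomes

$$I(\sigma)=\iint\mu_1(t)\mu_2(\sigma-t)\,\overline{g_{s_0-\sigma}(y)}\,\chi(y-b+t)\,dy\,dt.$$

We expand $\chi(y-b+t)$ in powers of $t$, which is justified by (6). This gives

$$I(\sigma)=\sum_\alpha\frac{B_\alpha(\sigma)}{\alpha!}\big((t^\alpha\mu_1)*\mu_2\big)(\sigma),\qquad B_\alpha(\sigma)=\int\overline{g_{s_0-\sigma}(y)}\,\partial^\alpha\chi(y-b)\,dy.$$

Every term is supported in the compact set $D=\operatorname{supp}\mu_1+\operatorname{supp}\mu_2$, which contains $0$. A tilde will denote the corresponding quantities for $(h,\psi)$. By (1), $I=\tilde I$.

**Step 2: The coefficients are Fourier transforms of integrable functions.** For $u,v\in L^2$, Plancherel's theorem gives

$$\langle u,T_{s_0-\sigma}v\rangle=\hat\beta(\sigma),\qquad\beta(\eta)=e^{2\pi is_0\cdot\eta}\hat u(\eta)\overline{\hat v(\eta)},\qquad\|\beta\|_1\le\|u\|_2\|v\|_2.\tag{7}$$

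Split the integral defining $B_\alpha$ over the cubes $k+[0,1)^d$, $k\in\mathbb Z^d$. For $\sigma\in D$, each piece has the form (7). Here $u$ is the restriction of $g\,\partial^\alpha\chi(\cdot-b)$ to the cube, and $v$ is the restriction of $g$ to $k+[0,1]^d-s_0+D$. Since $g$ is tempered, (6) with large $M$ allows us to sum over $k$. We obtain $\beta_\alpha\in L^1(\mathbb R^d)$ such that

$$B_\alpha=\hat\beta_\alpha\ \text{ on }D,\qquad\|\beta_\alpha\|_1\le C^{1+|\alpha|}.$$

Consequently, the Laplace transform $H(\zeta)=\int I(\sigma)e^{-\zeta\cdot\sigma}d\sigma$ equals

$$H(\zeta)=\sum_\alpha\frac{(-1)^{|\alpha|}}{\alpha!}\int\beta_\alpha(\eta)\,(F_2\,\partial^\alpha F_1)(\zeta+2\pi i\eta)\,d\eta.\tag{8}$$

**Step 3: Passing to the limit.** By Theorem 3.4 there are $\varepsilon_n$-good points $\tau_n$ with $\varepsilon_n\to0$. Put $A_n=\max(\|P\|_{\tau_n},\|Q\|_{\tau_n})$, and let $\operatorname{Re}\zeta=\tau_n$. By (5), the terms of (8) with $\alpha\ne0$ sum to $O(\varepsilon_nA_n)$. Moreover,

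$$|P(\zeta+2\pi i\eta)-P(\zeta)|\le A_n\min(2,C\varepsilon_n|\eta|).$$

Since $\int\beta_0=B_0(0)$, dominated convergence gives $\|H-B_0(0)P\|_{\tau_n}=o(A_n)$. The same argument applies to $\tilde H=H$. Therefore

$$\|B_0(0)P-\tilde B_0(0)Q\|_{\tau_n}=o(A_n).\tag{9}$$

Choose $\zeta_n$ with $\operatorname{Re}\zeta_n=\tau_n$ and $\max(|P(\zeta_n)|,|Q(\zeta_n)|)\ge A_n/2$. Along a subsequence, $(P(\zeta_n),Q(\zeta_n))/A_n$ tends to some $(c_1,c_2)\ne(0,0)$. These choices do not depend on $\chi$. By (9),

$$c_1\int\overline{g_{s_0}(y+b)}\,\chi(y)\,dy=c_2\int\overline{\psi_{s_0}(y+b')}\,\chi(y)\,dy.$$

The functions $\chi$ under consideration are dense in the Schwartz space, so the assertion follows. ∎

## 4. The shape of the support

### 4.1. Square-integrable windows

*Proof of Theorem 1.5.* For almost every $x$, the functions $f\overline{T_xg}$ and $h\overline{T_x\psi}$ belong to $L^2$ and have equal autocorrelations. Their supports are those of $f$ and $h$. Hence (2) gives $K_f-K_f=K_h-K_h$.

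Let $s$ be an exposed point of this body. The functions $g_s$ and $\psi_s$ are non-zero, so Theorem 3.5 yields

$$\psi_s(\cdot+v_s)=c_sg_s,\qquad c_s\neq0,\quad v_s=b'-b.\tag{10}$$

We claim that $v_s$ does not depend on $s$. Let $s'$ be another exposed point, and put

$$W_g=|g\cdot T_sg\cdot T_{s'}g\cdot T_{s+s'}g|^{1/2}=|g_s\,T_{s'}g_s|^{1/2}=|g_{s'}\,T_sg_{s'}|^{1/2}.$$

This function is integrable and positive almost everywhere, and so is $W_\psi$. By (10),

$$W_\psi(\cdot+v_s)=|c_s|W_g,\qquad W_\psi(\cdot+v_{s'})=|c_{s'}|W_g.$$

Integration shows that $|c_s|=|c_{s'}|$. Thus $v_s-v_{s'}$ is a period of the non-zero integrable function $W_\psi$, and so $v_s=v_{s'}=:v$.

It follows that $\max_{K_h}\theta\cdot t=\max_{K_f}\theta\cdot t+\theta\cdot v$ for almost every $\theta$. Therefore $K_h=K_f+v$. Equation (10) now reads $(T_s\rho)\overline\rho=c_s$, which gives

$$T_{2s}\rho=\frac{c_s}{\overline{T_s\rho}}=\frac{c_s}{\overline{c_s}}\,\rho.\tag{11}$$

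This completes the proof. ∎

*Proof of Theorem 1.2.* After translating $(h,\psi)$, we may assume that $v=0$ in Theorem 1.5. The closed group $\Pi(\rho)$ contains $2s$ for every exposed point $s$ of $K_f-K_f$. Since $K_f$ is not arithmetic, $\Pi(\rho)=\mathbb R^d$. Lemma 2.2 gives $\psi=cM_\xi g$, and Lemma 2.1 completes the proof. ∎

### 4.2. Implications for ptychography

*Proof of Corollary 1.3.* By Plancherel's theorem, $|V_gf(x,\omega)|=|V_{\hat f}\hat g(-\omega,x)|$. For almost every $\omega$, the function $\hat g\,\overline{T_{-\omega}\hat f}$ lies in $L^2(S)$. For such $\omega$, the function $|V_gf(\cdot,\omega)|^2$ lies in $PW^1_{S-S}$. The same holds for $(h,\psi)$.

The uniqueness property of $\Gamma$ and continuity show that the two spectrograms agree everywhere. Theorem 1.2 gives $(\hat g,\hat f)\approx(\hat\psi,\hat h)$, which is equivalent to the assertion. ∎

*Proof of Theorem 1.4.* Put $\rho=\psi/g$ on $\Omega$. Theorem 3.5 applies with $b=b'$. Hence, for every exposed point $s$ of $K-K$ with $\Omega\cap(\Omega+s)\ne\emptyset$, there is $c_s\neq0$ such that

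$$\rho(y-s)\overline{\rho(y)}=c_s\qquad\text{for almost every }y\in\Omega\cap(\Omega+s).\tag{12}$$

In case i), the computation (11) and Lemma 2.2 give $\psi=cM_\xi g$.

In case ii), the exposed points form the sphere of radius $L=\operatorname{diam}K$. Fix $y_0\in\Omega$. Since $\Omega$ is connected and has diameter greater than $2L$, it contains a point $y_0+s_0$ with $|s_0|=L$. Choose a ball $U$ about $y_0$ and a spherical cap $\Sigma$ about $s_0$ such that $U+\Sigma$ and $U+\Sigma-\Sigma$ lie in $\Omega$. For $s,s'\in\Sigma$, two applications of (12) at the point $y+s$ give

$$\rho(y+s-s')=(c_{s'}/c_s)\,\rho(y)\qquad\text{for almost every }y\in U.$$

Shrink $\Sigma$ and apply this identity twice. For every $v\in(\Sigma+\Sigma)-(\Sigma+\Sigma)$, we find that $\rho(\cdot+v)=c(v)\rho$ almost everywhere on a fixed smaller ball about $y_0$. This set of vectors $v$ is a neighborhood of $0$, because $(s,s')\mapsto s+s'$ is a submersion wherever $s\neq\pm s'$.

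The function $c(v)$ is multiplicative near $0$. It is also continuous, since translation is continuous in measure. Thus $c(v)=e^{w\cdot v}$ for some $w\in\mathbb C^d$, and $\rho(y)=ce^{w\cdot y}$ almost everywhere near $y_0$. By connectedness, the same constants $c,w$ work on all of $\Omega$. Now (12) forces $\operatorname{Re}w=0$, so $\psi=cM_\xi g$.

In both cases, the last assertion of the theorem follows from Lemma 2.1. ∎

## 5. Completeness of lattice translates

We use two results of [7].

- **(A)** [7, Theorem 1.3] Let $g$ be continuous, $K$ compact and $\Lambda\subseteq\mathbb R^d$. If $\mathfrak T(g_s,\Lambda)$ is complete in $C(K)$ for every $s\in K-K$, then the values of $|V_gf|$ on $\Lambda\times\mathbb R^d$ determine $f\in L^2(K)$ up to a global phase.
- **(B)** [7, Theorem 1.10] The translates of a real Gaussian along a semigroup that contains a spanning set of $\mathbb R^d$ are complete in $C(K)$ for every compact $K$.

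*Proof of Theorem 1.6.* **Step 1: Uniqueness.** We may assume that $v=0$ in Theorem 1.5. Then $K_f=K_h=K$, $\psi=\rho g$, and $\Pi(\rho)$ contains a lattice $\Lambda$. For $x\in\mathbb R^d$ put $h^x=h\,\overline{T_x\rho}$. For each $\lambda\in\Lambda$, the function $h\,\overline{T_{x+\lambda}\psi}$ is a unimodular multiple of $h^x\,\overline{T_{x+\lambda}g}$. For almost every $x$, all these functions belong to $L^2$. Fix such an $x$.

The completeness hypothesis holds for every compact set, so it also holds with $x+\Lambda$ in place of $\Lambda$. The case $s=0$ shows that the functions $T_{x+\lambda}g$ have no common zero. By compactness, a finite sum of their squared moduli has a positive lower bound on $K$. Hence $h^x\in L^2(K)$.

On $(x+\Lambda)\times\mathbb R^d$ we have $|V_gh^x|=|V_\psi h|=|V_gf|$. By (A), $h^x\in\mathbb Tf$. In particular, $f$ and $h$ have the same zero set up to a null set, and

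$$\overline{\rho(t-x)}\,h(t)f(t')=\overline{\rho(t'-x)}\,h(t')f(t)\qquad\text{for almost every }(t,t',x).$$

So $T_{t-t'}\rho$ is a constant multiple of $\rho$ for almost every $(t,t')\in\{f\ne0\}^2$. The constant is unimodular, because the positive $\Lambda$-periodic function $|\rho|$ and its translate have the same distribution on $\mathbb R^d/\Lambda$. Thus the closed group $\Pi(\rho)$ has positive measure and equals $\mathbb R^d$. Lemmas 2.2 and 2.1 give $(f,g)\approx(h,\psi)$.

**Step 2: Residuality.** Equip $X=C_0\cap L^2$ with the sum of the two norms, and let $D_n$ be the closed ball of radius $n$ about $0$. For $n\in\mathbb N$ and a polynomial $q$ with coefficients in $\mathbb Q+i\mathbb Q$, let $U_{n,q}$ consist of all $g\in X$ with the following two properties:

- the set $\{g=0\}\cap D_n$ has measure less than $1/n$;
- the distance in $C(D_n)$ from $q$ to $\operatorname{span}\mathfrak T(g_s,A\mathbb Z^d)$ is less than $1/n$ whenever $|s|,\|A\|,\|A^{-1}\|\le n$.

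The measure is upper semicontinuous in $g$, and the distance is upper semicontinuous in $(g,s,A)$. Since $(s,A)$ ranges over a compact set, $U_{n,q}$ is open.

Let $g=g^0+ce^{-\pi|y|^2}$ with $g^0\in C_c(\mathbb R^d)$ and $c\ne0$. For all but countably many $c$, this function is non-zero almost everywhere. Outside a compact set, $g_s$ is a multiple of a real Gaussian. We may therefore apply (B) to the semigroup $\{\lambda\in\Lambda:\lambda_1\ge M\}$ with $M$ large, and conclude that $g$ satisfies the completeness hypothesis.

Such functions are dense in $X$, so every $U_{n,q}$ is dense. Every element of $\bigcap_{n,q}U_{n,q}$ satisfies the hypotheses of the theorem. ∎

## 6. Univariate windows with one derivative

On the line there are only two exposed points, so the shape argument is not available. We extract a second term from (8).

*Proof of Theorem 1.7.* By Theorem 1.5, we may replace $(h,\psi)$ by an equivalent pair so that

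$$K_f=K_h=[a,b],\qquad g_L=\psi_L=:u.$$

Then $u\in W^{1,1}(\mathbb R)$, and $\rho=\psi/g$ is $2L$-periodic by (11). We use the notation of the proof of Theorem 3.5, with $\theta=1$ and $s_0=L$. Note that $B_\alpha(0)=\tilde B_\alpha(0)$ for every $\alpha$ and every $\chi$.

**Step 1: Choice of the vertical lines.** On $[0,\infty)$, the function $\Phi=-\phi_P-\phi_Q$ is non-negative, concave and non-decreasing. It tends to infinity, because $\mu_1*\mu_2$ is integrable and supported in $[0,\infty)$. By Lemma 3.3, $\Phi(R)=o(R)$.

There are points of differentiability $R_n\to\infty$ such that

$$\big(\Phi(R_n)/R_n\big)^2=o\big(\Phi'(R_n)\big).$$

Indeed, otherwise $\Phi'(R)\le C\Phi(R)^2/R^2$ for almost all large $R$. This would give

$$\frac1{\Phi(R)}=\int_R^\infty\frac{\Phi'}{\Phi^2}\le\frac CR,$$

contrary to $\Phi(R)=o(R)$.

Apply Proposition 3.2 with $\tau^*=R_n/2$, $r=R_n/4$ and $\kappa=\Phi(R_n)$. Its hypotheses hold for large $n$, since $|F_j|\le1$ in the right half-plane. We obtain $\varepsilon_n$-good points $\tau_n<R_n$ with

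$$\varepsilon_n=24\,\Phi(R_n)/R_n\to0,\qquad\varepsilon_n^2=o(\Phi'(R_n)).\tag{13}$$

Take $\chi$ with $B_0(0)\neq0$ in (9). This gives $\|P-Q\|_{\tau_n}=o(A_n)$, so both $\|P\|_{\tau_n}$ and $\|Q\|_{\tau_n}$ are eventually at least $A_n/2$.

By the Riemann–Lebesgue lemma, $|P|$ attains its maximum on the line $\operatorname{Re}\zeta=\tau_n$ at some point $\zeta$. For $t\ge0$ we have $\log|P(\zeta+t)|\le\phi_P(\tau_n+t)$, with equality at $t=0$. By convexity,

$$\operatorname{Re}\big(P'(\zeta)/P(\zeta)\big)\le\phi_P'(R_n)\le0.$$

The derivative on the right exists because $\Phi$ is differentiable at $R_n$. The same argument applies to $Q$. Hence

$$\|P'\|_{\tau_n}+\|Q'\|_{\tau_n}\ge\tfrac12\Phi'(R_n)A_n.\tag{14}$$

**Step 2: The second term.** Cauchy's estimates in both variables of (4) give

$$\|F_1^{(j)}F_2^{(k)}\|_{\tau_n}\le C_*\,j!\,k!\,\varepsilon_n^{j+k}A_n.$$

Since $g\in H^1$, we may define $\beta_\alpha$ by a single application of (7), to the two $H^1$ functions $g\,\chi^{(\alpha)}(\cdot-b)$ and $g$. Then $\int(1+\eta^2)|\beta_\alpha(\eta)|\,d\eta<\infty$. We apply Taylor's formula in $\eta$ to the terms $\alpha=0,1$ of (8), and estimate the other terms as before. Treating the derivative of (8) in the same way, we obtain

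$$\begin{aligned}H&=B_0(0)P-B_0'(0)P'-B_1(0)F_1'F_2+O(\varepsilon_n^2A_n),\\ H'&=B_0(0)P'+O(\varepsilon_n^2A_n),\end{aligned}\tag{15}$$

uniformly on $\operatorname{Re}\zeta=\tau_n$. The corresponding expansions hold for $\tilde H=H$.

The second line of (15), for one $\chi$ with $B_0(0)\ne0$, gives $\|P'-Q'\|_{\tau_n}=O(\varepsilon_n^2A_n)$. Together with (13) and (14), this shows that $\varepsilon_n^2A_n=o(\|P'\|_{\tau_n})$.

Now take any $\chi$ with $B_0(0)=B_1(0)=0$. The first line of (15) gives

$$|\tilde B_0'(0)-B_0'(0)|\,\|P'\|_{\tau_n}=O(\varepsilon_n^2A_n),$$

so $\tilde B_0'(0)=B_0'(0)$. As a linear functional of $\chi$, the difference $\tilde B_0'(0)-B_0'(0)$ is therefore a linear combination of $B_0(0)$ and $B_1(0)$. Writing out these functionals, we find constants $c_1,c_2\in\mathbb C$ such that

$$(T_L\psi')\,\overline\psi-(T_Lg')\,\overline g=c_1u+c_2u'.\tag{16}$$

**Step 3: Conclusion.** Let $y\in\mathbb R$. By hypothesis, $u$ is non-zero at some point of $y+2L\mathbb Z$. Both $g$ and $\psi$ are non-zero near that point. By periodicity, $\rho$ therefore has a zero-free, locally absolutely continuous representative on $\mathbb R$. The function $q=T_L(\rho'/\rho)$ is locally integrable and $2L$-periodic, and (16) becomes

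$$qu=c_1u+c_2u'.$$

Suppose that $c_2\ne0$. Solving this linear differential equation gives $u(y+2L)=Cu(y)$ for a constant $C\neq0$. This is impossible for a non-zero integrable function.

Hence $c_2=0$, and $q$ is constant because $u\neq0$ almost everywhere. So $\rho$ is a periodic exponential function, which means that $\psi=cM_\xi g$. Lemma 2.1 completes the proof. ∎

## 7. Appendix: proof of Lemma 3.1

The argument localizes the classical estimate of a product of genus zero by its Jensen means. We may assume that $\ell>0$ and that $|G_1(z)G_2(w)|\ge A$. Then both factors have modulus at least $e^{-2\varepsilon r}$.

Consider the probability measure $d\nu(t)=\ell(t+\ell)^{-2}dt$ on $(0,\infty)$, and put $t_*=\min(t,r)$. Direct integration gives

$$\int\log\max(t,a)\,d\nu(t)=\log(\ell+a)\quad(a\ge0),\qquad\int t_*^2\,d\nu(t)\le2\ell r.\tag{17}$$

Let $J_G(t)$ be the mean of $\log|G|$ over the circle of radius $t$ about $0$. We claim that if $G$ is entire, $|G|\le e^{\varepsilon r}$ on $|z|\le r$, and $|G(z_0)|\ge e^{-2\varepsilon r}$ at a point with $|z_0|\le\ell$, then

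$$\log|G(z_0)|\le\int J_G(t_*)\,d\nu(t)+40\varepsilon\ell.\tag{18}$$

**Step 1: Removing the zeros.** Let $a_1,\dots,a_m$ be the zeros of $G$ in $|z|\le r/2$, listed with multiplicity. Write

$$G(z)=E(z)\prod_{k=1}^m\frac{r(z-a_k)}{r^2-\overline{a_k}z}=E_1(z)\prod_{k=1}^m(z-a_k).$$

By the maximum principle, $|E|\le e^{\varepsilon r}$ on $|z|\le r$. Each Blaschke factor has modulus at most $2/3$ at $z_0$. Thus $(2/3)^m\ge e^{-3\varepsilon r}$, and so $m\le8\varepsilon r$.

The function $V=\varepsilon r-\log|E|$ is non-negative and harmonic in $|z|<r/2$, and $V(z_0)\le3\varepsilon r$. Harnack's inequality gives

$$V(0)-V(z_0)\le\frac{2\ell}{r/2-\ell}\,V(z_0)\le24\varepsilon\ell.$$

Since $-\log|1-\overline{a_k}z_0/r^2|\le\ell/r$, it follows that $\log|E_1(z_0)|\le\log|E_1(0)|+32\varepsilon\ell$. Therefore

$$\log|G(z_0)|\le\log|E_1(0)|+\sum_k\log(\ell+|a_k|)+32\varepsilon\ell.\tag{19}$$

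**Step 2: Comparison with the means.** Since $\log|E_1|$ is subharmonic,

$$J_G(t_*)\ge\log|E_1(0)|+\sum_k\log\max(t,|a_k|)-m\log^+(t/r).$$

Integrate this inequality using (17). The last term contributes $-m\log(1+\ell/r)\geq-8\varepsilon\ell$. Comparison with (19) proves (18).

**Step 3: Adding the estimates.** The function $\operatorname{Re}(pz)$ has mean zero on circles about $0$. Hence

$$J_{G_1}(t_*)+J_{G_2}(t_*)\le\log A+\varepsilon t_*^2/r.$$

Apply (18) to $G_1$ at $z$ and to $G_2$ at $w$, and add the two inequalities. By (17),

$$\log|G_1(z)G_2(w)|\le\log A+2\varepsilon\ell+80\varepsilon\ell.$$

This is the assertion of the lemma. ∎
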